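# Hardness and Periodicity of Minimum Cuts in Parametric Graph Templates with Cyclic Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric graph templates describe nested loops succinctly, and sibling edges connect different iterations of a loop. The maximum flow between two given vertices of the unrolled graph has been stated to remain computable in polynomial time when sibling edges are allowed. We show that, for directed templates with weights and parameters in binary, the problem is PSPACE-complete already for one loop whose sibling edges all lead from iteration $i$ to iteration $i+1$.

We then determine how much unrolling is needed. If the sibling edges are cyclic shifts of total length $k$, some minimum cut repeats along each loop with period at most $3^{k/3}$, apart from $O(k^{15}3^{k/3})$ iterations around the source and the sink. This period is necessary for every $k$ divisible by $3$. We obtain an algorithm whose runtime is $3^{k/3+o(k)}$ times a polynomial in the input size, at any nesting depth. A smaller base would give an exponential speedup over exhaustive search for quantified Boolean circuits.

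## 1 Introduction

Cuts in the execution graph of a loop program bound its data movement, but execution graphs are often too large to construct. Ben-Nun, Gianinazzi, Hoefler, and Oltchik [1, 2] describe them by *parametric graph templates* and compute maximum flows directly on this description. Their algorithms exploit the fact that the iterations of a parallel loop are interchangeable.

Chains, grids, and convolutions also need edges between iterations. Section 5 of [1] adds such *sibling edges* and states that the flow algorithms extend within the same bounds. That paper closes by asking for lower bounds.

We show that a single source vertex inside a loop can force a minimum cut to carry out an exponentially long computation along the sibling edges. The main challenge is to find out how complicated such a cut can be. With $k$ edges between consecutive iterations, there are $2^k$ possible states at each boundary. We prove that the longest period that can be forced is only $3^{k/3}<1.443^k$.

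### 1.1 Parametric Graph Templates

A parametric graph template $\mathcal G$ consists of a weighted directed *template graph*, a laminar family of vertex sets called *templates*, and a positive integer *parameter* for each template. The whole vertex set is the *root template* and has parameter $1$. A vertex *belongs to* the smallest template containing it. The endpoints of an edge belong to the same template, or to a parent and its child.

The *instantiation* is built from the leaves of the template tree upwards. A template with parameter $P$ is replaced by $P$ copies, its *instances*, numbered $0,\dots,P-1$. Edges with an endpoint in the template are copied with it.

A *sibling edge* $(u,v)$ joins two vertices that belong to the same template, and it carries a permutation $f$ of $\{0,\dots,P-1\}$. Among $P$ instances with a common parent, its copies lead from $u$ in instance $i$ to $v$ in instance $f(i)$. We consider *shifts* $f(i)=i+\Delta \bmod P$, as in the examples of [1]. If all sibling edges are shifts, we call $\mathcal G$ a *shift template*. Its *width* $k$ is the sum of $|\Delta|$ over the sibling edges.

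### 1.2 Related Work

**Parametric Graph Templates.** Without sibling edges, *Partial Instantiation* splits off the instances that contain the source or the sink, and *Edge Reweighting* merges the others [1, 2]. With sibling edges, the first step breaks down, because a permutation of $P$ instances need not restrict to a permutation of the remaining $P-1$.

**Hierarchical and Periodic Graphs.** Threshold flow is PSPACE-complete for hierarchical graphs [3]. Many problems on periodic graphs are also PSPACE-complete [4]. These include path problems on finite periodic graphs, which become polynomial for bounded offsets [5]. Our hard inputs have one level of repetition, offset one, and no path with more than five edges.

**Flows over Time.** Bläsius, Feilhauer, and Westenfelder [6] show that one capacity change makes flows over time weakly NP-hard and can force a minimum cut to count in binary. This is the closest precedent for our counter. Their transit times differ by exponential factors, which corresponds to exponential width. For uniform transit times and unlimited storage, Chawla and Sheridan [7] condense the time-expanded network to polynomial size. Storage makes the cuts monotone in time, which ours need not be. Choosing new capacities at every step also leads to a PSPACE-complete problem [8].

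**Transience Bounds.** Once the cut outside a loop is fixed, a cut of the loop is a walk in a weighted digraph with $2^k$ states. Repeated squaring finds the optimal value in $O(8^k\log P)$ operations. The cycle replacement arguments of max-plus algebra [9, 10] give an optimal walk with period at most $2^k$ outside $O(4^k)$ steps. We lower all three bases to $3^{1/3}$.

### 1.3 Problem Statement

In the *maximum single-$s$-$t$ flow* problem [1], we are given $\mathcal G$ and two vertices of its instantiation, the source and the sink. We ask for the value of a maximum flow between them, which equals the value of a minimum cut. The decision version compares this value with a threshold. Weights are nonnegative integers, all numbers are written in binary, and $|\mathcal G|$ denotes the input length.

### 1.4 Our Results

We show that the problem is PSPACE-complete for an acyclic template graph with one non-root template and all shifts equal to $1$ (Theorem 2). Hence, the extension of single-$s$-$t$ flow stated in [1, Section 5] fails unless $\mathrm P=\mathrm{PSPACE}$. The extension of all-$s$-$t$ flow, where all copies of $s$ are sources and all copies of $t$ are sinks, is not affected.

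For shift templates of width $k$, we prove that some minimum cut has period at most $3^{k/3}$ along each loop, away from the source and the sink (Theorem 3 and Lemma 8). A counter attains this period whenever $3$ divides $k$ (Theorem 1). Both bounds are unconditional.

This leads to a technique we call *Periodic Instantiation*. It solves the problem on all shift templates in $3^{k/3+o(k)}|\mathcal G|^{O(1)}$ time (Theorem 4). Any smaller base would evaluate quantified Boolean circuits with $N$ variables in time $2^{(1-\Omega(1))N}$, up to polynomial factors (Corollary 1). In particular, it would refute the Strong Exponential Time Hypothesis. We state this as a reduction, so it does not depend on the status of the exponential time hypotheses, which has recently been questioned (see [11]).

## 2 Preliminaries

We identify a cut with its source side. Vertices on that side are *on*, and the others are *off*. By subdividing edges, we assume that there are $k\ge1$ sibling edges, each with shift $\pm1$.

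**Runs.** An instance is *marked* if it contains the source or the sink. The instances of one template with a common parent form a *family*. In a family with a marked instance, a *run* is a maximal cyclic interval of unmarked instances. Each template has at most two runs.

**Cells.** A *cell* is a network with terminals $\top,\bot$ and a set $U$ of at most $k$ *wires*. Each wire $v$ consists of two vertices, its *left port* $v^-$ and its *right port* $v^+$. There may be any number of other vertices. A cut of the cell contains $\top$ and not $\bot$. The *ring* of the cell is obtained by identifying $v^-$ with $v^+$ for every wire $v$.

**Steps and walks.** A *state* is a subset of $U$. A *step* is a pair of states $(X,Y)$, identified with the set $\{\top\}\cup X^-\cup Y^+$. Its *cost* $c(X,Y)$ is the least capacity of a cut of the cell that contains exactly these ports. A *walk* of length $L$ is a sequence of states $X_0,\dots,X_L$, and its cost is the sum of the costs of its steps. It is *optimal* if no walk with the same ends and length is cheaper. Thus, optimal walks describe minimum cuts of $L$ copies of the cell glued in series, with both ends prescribed.

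**Uncrossing.** The cost of steps is nonnegative and submodular. So a union or an intersection of steps costs at most the sum of their costs. Moreover, let $F_1,\dots,F_r$ be steps, and let the *level set* $F^{(j)}$ contain the elements that lie in at least $j$ of them. Repeated uncrossing gives $\sum_{j=1}^r c(F^{(j)})\le\sum_{i=1}^r c(F_i)$.

**Tracks.** Consider a set of arcs between ports. Each arc projects to an arc between wires. Its *shift* is $+1$ from a left port to a right port, $-1$ in the opposite direction, and $0$ otherwise. For each $i\in\mathbb Z$, the arc also has a copy on $U\times\mathbb Z$, where $v^-$ is read as $(v,i)$ and $v^+$ as $(v,i+1)$. This copy belongs to the step from time $i$ to time $i+1$.

A *winding cycle* is a simple cycle of the projection, possibly a loop, with total shift $\pm\ell\neq0$. The copies of its arcs form $\ell\le k$ disjoint two-way infinite paths, its *tracks*. Each track meets every time and is invariant under translation by $\ell$.

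## 3 Hardness of a Single Loop

Call a shift template *simple* if it has one non-root template, all shifts are $1$, and the template graph, including its sibling edges, is acyclic with no path of more than five edges. We show that minimum cuts of simple templates simulate a class of sequential circuits.

### 3.1 Cascade Encoding

A *cascade* is a list of components $1,\dots,q$. At time $i$, component $j$ has a value $z_j(i)$ in a finite alphabet. It reads the tuple $\alpha_j(i)$ of the current values of some earlier components. A component is of one of two kinds:

- A *gate* satisfies $z_j(i)=F_j(\alpha_j(i))$.
- A *register* has a given initial value and satisfies $z_j(i+1)=F_j(\alpha_j(i),z_j(i))$.

Alphabet sizes and fan-in are bounded by a constant. The cascade *returns at time $P$* if $z_j(P)=z_j(0)$ for all registers.

The following encoding uses the selection network of Rhys [12]. It also uses geometrically decreasing weights, as in the P-completeness proof for maximum flow [13].

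**Lemma 1.** *Given a cascade and a number $P$ in binary, one can construct in polynomial time a simple template with parameter $P$, a source, a sink, and a threshold. The minimum cut is at most the threshold if and only if the cascade returns at time $P$. In that case, for every minimum cut, the sides of the vertices in instance $i$ encode the values $z_j(i)$. The width is the sum of the alphabet sizes of the registers.*

*Proof.* Take Boolean variables $y_{j,b}(i)$ for every component $j$, letter $b$, and $i\in\mathbb Z_P$. Fix $y_{j,z_j(0)}(0)=1$ for every register $j$. Call component $j$ *correct* if, for $0\le i<P$, we have $y_{j,b}(i)=1$ exactly when $b=z_j(i)$. For a register, we also require $z_j(P)=z_j(0)$.

For a possible input tuple $\alpha$ of $j$, let $[\alpha]_i$ be the product of the variables that represent its entries at time $i$. For a gate, define
$$E_j=\sum_i\Big(1+\sum_b y_{j,b}(i)-2\sum_\alpha[\alpha]_i\,y_{j,F_j(\alpha)}(i)\Big).$$
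For a register, define
$$E_j=\sum_i\Big(-1+(P+1)\sum_b y_{j,b}(i)-P\sum_{\alpha,b}[\alpha]_i\,y_{j,b}(i)\,y_{j,F_j(\alpha,b)}(i+1)\Big).$$

Suppose that all components before $j$ are correct. We claim that $E_j=0$ if $j$ is correct, and $E_j\ge1$ otherwise. For a gate, $E_j$ counts the variables with a wrong value.

For a register, $E_j=P\nu+\eta-P$. Here $\eta\ge1$ counts its variables that equal $1$, and $\nu$ counts the pairs $(i,b)$ with $y_{j,b}(i)=1$ and $y_{j,F_j(\alpha_j(i),b)}(i+1)=0$. If $\nu\ge1$, then $j$ is not correct and $E_j\ge1$. If $\nu=0$, induction gives $y_{j,z_j(i)}(i \bmod P)=1$ for $0\le i\le P$. Then $\eta\ge P$, with equality exactly when $j$ is correct. This proves the claim.

Choose an integer $B=O(P^2)$ larger than every possible $|E_j|$, and let $E=\sum_jB^{q-j}E_j$. If all components are correct, then $E=0$. Otherwise, the first incorrect component outweighs all later ones, and $E\ge1$.

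Up to a known constant, $E$ has the form $\sum_i\big(\sum_y a_y\,y(i)+\sum_\mu b_\mu(1-\mu(i))\big)$. The $\mu$ are monomials, and the coefficients are positive and independent of $i$. Put vertices $r$ and $t$ in the root template. The other template contains a vertex $s$, a vertex for each variable $y$ and each monomial $\mu$, and a vertex $y'$ for each register variable. Add the following edges:

1. $(y,t)$ of weight $a_y$, and $(r,\mu)$ of weight $b_\mu$.
2. $(\mu,y)$ if $\mu(i)$ contains $y(i)$, and $(\mu,y')$ if it contains $y(i+1)$.
3. A sibling edge $(y',y)$ with shift $1$ for each register variable.
4. $(s,r)$, and $(s,y_{j,z_j(0)})$ for each register $j$.

The edges in items 2–4 get a weight larger than $P(\sum a_y+\sum b_\mu)$, so no minimum cut contains a copy of them. The source is the copy of $s$ in instance $0$, and the sink is $t$.

In a minimum cut, $r$ and the fixed variables are on, and a monomial is on only if all its variables are on. For given sides of the variables, the cheapest such cut therefore has value $E$ plus the known constant. We take this constant as the threshold. ∎

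### 3.2 Counters

A ternary counter with $p$ digits is a cascade. Each digit is a register that adds its carry modulo $3$, and each carry is a gate that reads the previous digit and the previous carry. The counter returns at every multiple of $3^p$. By Lemma 1, we conclude:

**Theorem 1.** *Let $k$ be divisible by $3$, and let $P$ be a multiple of $3^{k/3}$. There is a simple template of width $k$ and parameter $P$, with a source and a sink, in which every minimum cut divides any $3^{k/3}$ consecutive instances in pairwise different ways.*

### 3.3 Quantified Circuits

Next, the counter drives a constant amount of memory. Cai and Furst [14] showed that such machines capture PSPACE. To keep the counter short, we use Cleve's simulation of formulas by bounded-width programs [15], and include a proof of the case we need.

**Lemma 2.** *Fix $\varepsilon>0$. For every fully quantified Boolean circuit with $N$ variables, there is a program of $O(2^{(1+\varepsilon)N})$ instructions on $O(1)$ bits that restores its initial memory if and only if the quantified circuit is false. Each instruction either does nothing or adds one bit to another. The $i$-th instruction is computable in polynomial time from $i$ and the circuit.*

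*Proof.* Fix an integer $g\ge4/\varepsilon$, and pad $N$ to a multiple of $g$. For an assignment $u$ to the first $jg$ variables, let $\mathrm{val}(u)$ be the truth value of the remaining quantified circuit. If $jg<N$, it is a read-once AND-OR formula in the values of the $2^g$ extensions of $u$.

Over $\mathbb F_2$, we have $x\wedge y=xy$ and $x\vee y=1+(1+x)(1+y)$. Series and parallel composition thus give a two-terminal acyclic graph with fewer than $2^{g+2}$ edges, each labelled by $1$ or by the value of an extension. The sum of the label products over its source-sink paths is $\mathrm{val}(u)$.

We use $2^{g+2}$ bits. For distinct bits $a,b$, we recursively implement $b\leftarrow b+\mathrm{val}(u)\,a$, leaving all other bits unchanged. For a complete assignment, this is one instruction. Otherwise, assign distinct bits to the vertices of the graph, with $a$ at the source and $b$ at the sink. To *execute* an edge $(x,y)$, add $x$ times its label to $y$, by one instruction or a recursive call.

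A *pass* executes the edges in topological order of their heads. It then executes those that do not enter the sink again, in reverse order. This restores all bits except $b$. To $b$, it adds each other vertex's bit multiplied by the path sum from that vertex to the sink. A second pass, without the edges leaving the source, cancels all these terms except $\mathrm{val}(u)\,a$.

The two passes execute at most $2^{g+4}$ edges. Pad the recursion to a complete tree of this arity, which has $2^{(1+4/g)N}$ leaves. The $i$-th instruction is then found from the digits of $i$ and at most one evaluation of the circuit. Start with $a=1$ and all other bits $0$. ∎

**Theorem 2.** *The decision version of maximum single-$s$-$t$ flow is PSPACE-complete on simple templates. For each fixed $\varepsilon>0$, evaluating a quantified circuit with $N$ variables reduces to it in polynomial time, with both $P$ and $3^{k/3}$ in $O(2^{(1+\varepsilon)N})$.*

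*Proof.* Pad the program of Lemma 2 to the next power of three, $P=3^p$. Form a cascade from a counter with $p$ digits, polynomially many gates that compute the current instruction, and one register that holds the memory. It returns at time $P$ exactly when the quantified circuit is false. Lemma 1 gives a simple template of width $3p+O(1)$.

For membership, guess a cut one instance at a time. Store only the accumulated value and the sides in the root, the first instance, and the two latest instances. Savitch's theorem removes the nondeterminism. ∎

Taking $\varepsilon=\gamma$ gives the following.

**Corollary 1.** *Let $0<\gamma<1$. If the problem can be solved on simple templates in time $3^{(1-\gamma)k/3}|\mathcal G|^{O(1)}$ or $P^{1-\gamma}|\mathcal G|^{O(1)}$, then quantified circuits with $N$ variables and size $S$ can be evaluated in time $2^{(1-\gamma^2)N}S^{O(1)}$.*

## 4 Periodic Minimum Cuts

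We now show that the ternary counter is the worst case. In an optimal walk, we look for $\ell$ wires that rarely change when they are sampled every $\ell$ steps. Passing to this sample multiplies the period by $\ell$ and uses up $\ell$ wires. When no such wires are left, the walk can be made constant except near its ends. The base $3^{1/3}$ is the maximum of $\ell^{1/\ell}$ over the positive integers.

### 4.1 Splicing

For $\beta\ge0$, define the *implication graph* $\mathcal I_\beta$ on the ports and terminals. It has an arc from $p$ to $q\ne p$ if every step of cost at most $\beta$ that contains $p$ also contains $q$. Increasing $\beta$ can only remove arcs. A step is *closed* if no arc leaves it. Winding cycles of $\mathcal I_\beta$ use only arcs between ports.

The first lemma is the usual approximation of a submodular function by a digraph (compare [16]).

**Lemma 3.** *A step that is closed in $\mathcal I_\beta$ costs at most $(k+1)^2\beta$.*

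*Proof.* Let $F$ be closed. For $p\in F$ and $q\notin F$, choose a step $F_{pq}$ of cost at most $\beta$ that contains $p$ and not $q$. Then $F=\bigcup_p\bigcap_qF_{pq}$, and there are at most $(k+1)^2$ pairs. ∎

**Lemma 4.** *Let $Y$ and $Y'$ be walks of length $k$ whose steps cost at most $\beta$ each. Suppose that every winding cycle of $\mathcal I_\beta$ contains a wire on which $Y$ and $Y'$ agree at all times. Then there is a walk of length $k$ from $Y_0$ to $Y'_k$ whose steps cost at most $(k+1)^2\beta$ each. It agrees with $Y$ wherever $Y$ and $Y'$ agree.*

*Proof.* View walks as subsets of $U\times\{0,\dots,k\}$. Both $Y$ and $Y'$ are closed under the copies of the arcs between ports that belong to these $k$ steps. Let $H$ be the closure of
$$(Y\cap Y')\cup(Y_0\times\{0\})\cup(Y'_k\times\{k\})$$
under these copies. Then $Y\cap Y'\subseteq H\subseteq Y\cup Y'$. Hence, the steps of $H$ also respect the arcs at the terminals, and Lemma 3 bounds their cost.

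Suppose that $H$ contains an element at time $0$ outside $Y$. This element is reached by a path from $Y'_k\times\{k\}$, and the path lies in $Y'\setminus Y$. It meets $k+1$ times, so it visits some wire at two different times. Its projection therefore contains a winding cycle, and the two walks disagree on every wire of that cycle. This is a contradiction, so $H_0=Y_0$. Symmetrically, $H_k=Y'_k$. ∎

**Lemma 5.** *If $k+1$ consecutive steps of a walk cost at most $\theta$ each, there is a state $Z$ with $c(Z,Z)\le(k+1)\theta$. It agrees with the walk on all wires that are constant during these steps.*

*Proof.* Consider the $k+1$ level sets of the steps. The numbers of steps containing $v^-$ and $v^+$ differ by at most one, so at most one level set separates these two ports. Hence, some level set has the form $(Z,Z)$. Uncrossing bounds its cost. ∎

### 4.2 Switching

Splicing is cheap but inexact. Expensive transitions must be reproduced without loss, and we need to pay for them with few steps of the original walk.

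**Lemma 6.** *Consider a cell with $k'\ge1$ wires and isolated terminals, and a walk $X$ from $U$ to $\emptyset$. There is a set $J$ of at most $4k'^3$ steps of $X$, and a walk from $U$ to $\emptyset$ of length at most $k'$ that costs at most as much as the steps in $J$ together. The same holds from $\emptyset$ to $U$.*

*Proof.* View the feasible circulations of the ring as flows in the cell. Take one that maximizes the total net outflow $\omega$ of the left ports. This is a minimum-cost circulation problem with integer costs. By duality [17], there is an integer potential $\phi$ on the vertices of the cell with $\phi(v^-)=\phi(v^+)+1$ for all wires and
$$\omega=\sum_{(x,y)}w(x,y)\max\{0,\phi(x)-\phi(y)\},$$
where $w$ denotes capacity. The sets $\{\phi\ge j\}$, for $j\in\mathbb Z$, have total capacity $\omega$. The right state of each is the left state of the next, and these states decrease from $U$ to $\emptyset$. Deleting the steps that change nothing leaves a walk of length at most $k'$ and cost at most $\omega$.

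To find $J$, decompose the circulation into cycles. Discard those that meet no wire, and break the others into paths between ports. Represent all paths with the same two ends by one weighted arc. This gives a circulation on the wires with at most $4k'^2$ arcs. Decompose it into at most $4k'^2$ simple cycles $C$, with weights $x_C$ and total shifts $\ell_C$. Then $\sum_Cx_C\ell_C=\omega$.

Extend $X$ by $U$ to the left and by $\emptyset$ to the right. If $\ell_C>0$, each of the $\ell_C$ tracks of $C$ has an arc from on to off, and this arc belongs to a step of $X$. Put one such step per track into $J$. A step costs at least the total weight of the arcs that leave it, since the corresponding paths cross the cut. Hence, the steps in $J$ cost at least $\sum_{\ell_C>0}x_C\ell_C\ge\omega$.

The second statement follows by exchanging left and right. ∎

### 4.3 Finding Slow Wires

For sufficiently large absolute constants $\kappa_1,\kappa_2$, set
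$$R=\kappa_1k^7,\qquad \rho=2k(R+2)+1,\qquad D_0=(2k+1)(R+k\rho+2),$$
$$D=(2k+2)^2D_0,\qquad K=\kappa_2k^3D.$$
Thus, $K=O(k^{15})$. A wire is *slow* in a sequence of states if it changes its value at most $\rho$ times. The next lemma has the same bound $\rho$ in its hypothesis and its conclusion. This lets us apply it $k$ times without an exponential loss.

**Lemma 7.** *Let $X$ be an optimal walk of length $L\ge K$. Let $W$ be a set of slow wires, none of which is constant on the times $[D,L-D]$. Then one of the following holds:*

*(a) There are $a\le D$, $\ell\ge1$, and $\ell$ wires outside $W$ that are slow in the sequence $X_a,X_{a+\ell},X_{a+2\ell},\dots$, taken up to time $L-a$.*

*(b) Some optimal walk with the same ends and length is constant on $[2D,L-2D]$.*

*Proof.* We choose a threshold $\theta$ and look for a winding cycle of $\mathcal I_\theta$ that avoids $W$. If there is none, we compare $X$ with two walks that rest in one state for most of the time. In this proof, the constants in $O(\cdot)$ do not depend on $\kappa_1$ and $\kappa_2$.

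**Residual costs.** A value of a wire is *frequent* if $X$ takes it at more than $3D$ times, and *rare* otherwise. Every wire has a frequent value. Let $W_0$ contain the wires of $W$ that also have a rare value.

Take a maximum $\top$-$\bot$ flow in the ring, with value $\lambda$ and minimum cut $C_1$. Now make each wire of $W_0$ an additional source if its frequent value is on, and an additional sink otherwise. Augment along paths to a maximum flow $f$, with value $\lambda+\delta$ and minimum cut $C_0$. Let $\delta_v\ge0$ be the amount of flow that starts or ends at $v\in W_0$, so that $\sum_v\delta_v\le2\delta$. For a state or a ring cut $Z$, let $\pi(Z)$ be the sum of $\delta_v$ over the wires of $W_0$ that have their rare value in $Z$.

From now on, capacities, costs, and implication graphs refer to the residual cell of $f$. The net flow out of a ring cut $Z$ is $\lambda+\delta-\pi(Z)$. Therefore,
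$$\mathrm{cap}(C_0)=0,\qquad \mathrm{cap}(C_1)=\pi(C_1)-\delta\le\delta. \tag{1}$$

The original cost of a step is its residual cost plus the net outflow of its elements. At each interior time of a walk, the two ports of a wire that is on together contribute that wire's net outflow in the ring. Hence, up to a constant that depends only on the ends and the length, the original cost of a walk $Y$ is
$$\mathrm{net}(Y)=c(Y)-\sum_{i\text{ interior}}\pi(Y_i).$$

**The threshold.** For $0\le j\le(2k+2)^2$, let $\Lambda_j=[jD_0,L-jD_0]$, and let $\theta_j$ be the $R$-th largest cost of a step of $X$ in $\Lambda_j$. The values $\theta_j$ do not increase, so the graphs $\mathcal I_{\theta_j}$ only gain arcs. There are fewer than $(2k+2)^2$ possible arcs. We can thus fix $j$ with $\mathcal I_{\theta_j}=\mathcal I_{\theta_{j+1}}$.

Put $\theta=\theta_j$, and call a step *expensive* if it costs more than $\theta$. Fewer than $R$ steps in $\Lambda_j$ are expensive. Lemma 3 gives $\theta\le(k+1)^2\theta_{j+1}$, so at least $R$ steps in $\Lambda_{j+1}$ cost at least $\theta/(k+1)^2$.

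**A winding cycle outside $W$.** Suppose that $\mathcal I_\theta$ has a winding cycle that avoids $W$, with total shift $\pm\ell$. Put $a=jD_0$, and choose an element $(v,a)$ on each track. This gives $\ell$ distinct wires.

The elements $(v,a+i\ell)$ divide the track into pieces of at most $k$ arcs. Among the pieces with both ends in $\Lambda_j$, at most $2k$ use a step outside $\Lambda_j$. Any other piece that leads from on to off has an arc that belongs to an expensive step. At most $k$ arcs of the track belong to any one step. So at most $k(R+2)$ pieces lead from on to off, and $v$ changes at most $\rho$ times in the sample. This is case (a).

For the rest of the proof, assume that **every winding cycle of $\mathcal I_\theta$ meets $W$**. The same then holds for $\mathcal I_\beta$ whenever $\beta\ge\theta$.

**Landmarks.** Divide $\Lambda_j$ into consecutive *stretches* of $2k+1$ steps, leaving at most $2k$ steps over. A stretch is *calm* if it contains no expensive step and no change of a wire of $W$. Fewer than $R+k\rho$ stretches are not calm. Hence, there are calm stretches within the first and the last $D_0$ steps of $\Lambda_j$, and at most $3D$ times in $[0,L]$ lie outside calm stretches.

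Select the first and the last calm stretch. For each frequent value of each wire of $W$, also select a calm stretch where it occurs. This selects $r\le2k+2$ stretches.

In each of them, take a state $Z$ from Lemma 5. Replace the stretch by $k$ steps from $X$ to $Z$, the step $(Z,Z)$, and $k$ steps back to $X$, using Lemma 4 with bound $(k+1)\theta$. The replacements do not change the wires of $W$, and they add $O(k^5)\theta$ to the cost in total. We call the middle steps $(Z,Z)$ *landmarks*.

Let $Y$ be the part of the modified walk from the first landmark to the last, both included. It covers $\Lambda_{j+1}\supseteq[D,L-D]$. Since $X$ is optimal, every walk $Y^*$ with the ends and length of $Y$ satisfies
$$\mathrm{net}(Y)\le\mathrm{net}(Y^*)+O(k^5)\theta. \tag{2}$$
Realize each step of $Y$ by a cheapest cut of the cell. At the landmarks, these are ring cuts $Z_1,\dots,Z_r$, in order of time. We use the same name for a ring cut and its state. Put $A=\bigcap_iZ_i$ and $B=\bigcup_iZ_i$.

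**Atoms.** The *pattern* of a ring vertex is the set of cuts among $Z_1,\dots,Z_r,C_0,C_1$ that contain it. An *atom* is a class of vertices with the same pattern. A vertex set is *upward closed* if, with any vertex, it contains all vertices whose pattern includes that vertex's pattern. An edge that leaves an upward closed set also leaves one of the $r+2$ cuts. All such edges together have capacity at most
$$\beta=(2k+2)(k+1)\theta+\delta.$$

Consider an atom inside $B\setminus A$ that contains a wire. It induces a cell, to which we add isolated terminals. If the atom is on at some landmark and off at the next, apply Lemma 6 to the restriction of $Y$ between one such pair. Call the resulting short walk its *off-switch*. Define its *on-switch* likewise, if the opposite change occurs. Let $\sigma$ be the total cost of all switches.

Charge each switch to what $Y$ pays for edges inside its atom, during the steps given by Lemma 6. No payment is charged twice, and at most $8k^3$ steps are involved. The *surplus* $z=c(Y)-\sigma$ is at least the sum of all uncharged payments. Counting the steps in $\Lambda_{j+1}$ that are neither modified nor charged gives
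$$z\ \ge\ \frac{R-8k^3-(2k+2)(2k+1)}{(k+1)^2}\,\theta. \tag{3}$$
Moreover, $Y$ pays at most $z$ for edges inside $A$ or inside the complement of $B$.

**Two detours.** For $M\in\{C_0,C_1\}$, put $M'=(M\cup A)\cap B$. We construct a walk $Y^*$ with the length of $Y$ along the route
$$Z_1\to Z_1\cap M'\to M'\leadsto M,\ \dots,\ M\leadsto M'\to M'\cap Z_r\to Z_r .$$

Each arrow $\to$ joins two nested upward closed sets that differ only in $B\setminus A$. We remove atoms in order of increasing pattern size, or add them in the opposite order. All intermediate sets are then upward closed. An atom without wires needs no step. For any other atom, we run its switch and keep all other vertices fixed. Each such step costs at most $\beta$ more than it does in the switch.

The route uses each switch at most once, and every switch it needs exists. Indeed, if an atom has different values in $Z_1$ and $Z_r$, the route changes it once, in that direction. If the values are equal, both switches exist, because the atom has the opposite value at some landmark. So the arrows $\to$ take at most $2k$ steps and cost at most $\sigma+2k\beta$.

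For the arrows $\leadsto$, we apply Lemma 4 to the constant walks $M$ and $M'$, whose steps cost at most $\beta$. We check its hypothesis in the two cases.

- *Let $M=C_0$.* The wires of $W\setminus W_0$ lie in $B\setminus A$, where $M$ and $M'$ agree. A wire of $W_0$ has its frequent value in $C_0$ and at some landmark, and hence also in $M'$. Thus, $M$ and $M'$ agree on $W$, and Lemma 4 applies with bound $\beta$.

- *Let $M=C_1$.* We use the bound $\beta+z$. A winding cycle of $\mathcal I_{\beta+z}$ contains some $v\in W$, and it suffices to show that $v\in B\setminus A$. Suppose that $v\in A$. Intersect every state of $Y$ with $A$, and extend the result by the state $A$ in both directions. Every step of this walk costs at most $\beta+z$, so it is closed. Since $(A,A)$ is closed, all wires of the cycle lie in $A$. Every track therefore starts out on, and it stays on. So $v$ is on throughout $Y$, although it is not constant on $[D,L-D]$. Taking unions with $B$ and following the tracks backwards rules out $v\notin B$ in the same way.

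The remaining steps, of which there are at least $L-2D-4k$, rest at $M$. By (1), each contributes at most $0$ to the net cost if $M=C_0$, and at most $-\delta$ if $M=C_1$.

**Comparison.** Each wire of $W_0$ has its rare value at most $3D$ times, so $\mathrm{net}(Y)\ge\sigma+z-6D\delta$. The detour through $C_0$ has net cost at most $\sigma+O(k^3)\beta$. The detour through $C_1$ has net cost at most $\sigma+O(k^3)(\beta+z)-(L-2D-4k)\delta$. Since $D\ge k^3$, inequality (2) yields
$$z\le O(k^5)\theta+O(D)\delta, \tag{4}$$
$$L\delta\le O(k^5)\theta+O(k^3)z+O(D)\delta. \tag{5}$$

For large $\kappa_1$, inequality (3) shows that the first term on the right of (4) is at most $z/2$. Hence, both $z$ and $k^5\theta$ are $O(D)\delta$. Then (5) gives $L\delta\le O(k^3D)\delta$. For large $\kappa_2$, this forces $\delta=0$, and therefore $z=\theta=\beta=0$.

So the modified walk is optimal, and it stays optimal when $Y$ is replaced by the detour through $C_0$. The result is constant on $[2D,L-2D]$. This is case (b). ∎

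### 4.4 Blocking and Pinning

Call $d$ *$k$-admissible* if it is a product of positive integers whose sum is at most $k$. Since $\ell\le3^{\ell/3}$ for all positive integers $\ell$, such a number is at most $3^{k/3}$.

**Theorem 3.** *There is an increasing function $\tau(k)=O(k^{15}3^{k/3})$ with the following property. For every cell with at most $k$ wires, every pair of ends, and every length $L$, there is an optimal walk $X$ with*
$$X_a=X_{a+d}=X_{a+2d}=\dots=X_b$$
*for some $k$-admissible $d$ and some times $a\le b$ with $d\mid b-a$ and $a,\,L-b\le\tau(k)$.*

*Proof.* We use three operations on a cell and an optimal walk:

- *Trimming* removes steps at the ends of the walk.
- *Blocking* glues $\ell$ copies of the cell in series and keeps every $\ell$-th state.
- *Pinning* removes a constant wire by merging its ports into $\top$ or $\bot$, according to its value.

Each operation yields an optimal walk for the new cell. Conversely, any optimal walk for the new cell with the same ends and length extends to an optimal walk for the old cell. Slow wires stay slow.

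Start with any optimal walk, $W=\emptyset$, and $d=1$. Repeat the first rule that applies:

1. If the walk has fewer than $K$ steps, trim it to its first state and stop.
2. If a wire of $W$ is constant after trimming $D$ steps at both ends, then trim, pin the wire, and remove it from $W$.
3. If case (a) of Lemma 7 holds, trim to the sampled times and block. Add the $\ell$ wires to $W$ and multiply $d$ by $\ell$.
4. Otherwise, take the walk from case (b), trim $2D$ steps at both ends, and stop.

Each wire enters $W$ at most once and is pinned at most once. So there are at most $2k+1$ rounds, and $d$ is $k$-admissible. In total, we trim $O(kD+K)$ steps, each of which represents at most $d$ original steps. The final walk is constant, and its extension to the original cell has the required form. ∎

## 5 Periodic Instantiation

We return to shift templates of arbitrary height. Let $k_T$ be the number of sibling edges whose endpoints belong to the template $T$, so that $\sum_Tk_T=k$.

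**Lemma 8.** *Some minimum cut between the source and the sink has the following property. Every run of every template $T$ is cut periodically, with a $k_T$-admissible period, apart from its first and last $\tau(k)$ instances. Moreover, the cut is invariant under rotating any family without a marked instance.*

*Proof.* Rotating a family without a marked instance is an automorphism of the instantiation, because rotations commute with shifts. It fixes the source and the sink. The minimum cut with the inclusion-minimal source side is unique, so it is invariant under all these rotations. We may therefore merge their orbits and add up the weights of parallel edges. This is the Edge Reweighting of [1]. It turns every instance in a run into a reweighted copy of the subgraph induced by its template.

Take a minimum cut of the merged graph and a run of $T$. Keep all vertices outside the run on their sides. Subdivide each copy of a sibling edge incident to the run, which does not change the minimum cut value. One instance of the run now defines a cell with $k_T$ wires. Its ports are the subdivision vertices, and the vertices of the parent instance are merged into $\top$ or $\bot$ according to their sides.

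The cut induces an optimal walk for this cell. Replace it by the walk from Theorem 3, and use the same cheapest cut for each block of $d$ instances between $a$ and $b$. If $k_T=0$, simply use one cheapest cut for all instances. Runs are disjoint, so we can treat them one after another. ∎

By Theorem 1, the bound $3^{k/3}$ on the period is attained on arbitrarily long runs.

The algorithm tries all relevant periods. Every $k_T$-admissible number divides $k_T!$, so no search is needed for templates with few sibling edges.

**Algorithm: Periodic Instantiation.** Give every run of a template with $k_T\le\sqrt k$ the period $k_T!$. For every way of assigning $k_T$-admissible periods to the other runs, do the following:

1. Merge the orbits of the rotations of families without a marked instance.
2. In each run, keep the first and last $\tau(k)$ instances. Among the others, merge corresponding vertices of instances whose positions are congruent modulo the period.
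3. Compute a minimum cut of the resulting graph.

Return the smallest value found.

**Theorem 4.** *The value of a maximum single-$s$-$t$ flow in a shift template of width $k$ can be computed deterministically in $3^{k/3+o(k)}|\mathcal G|^{O(1)}$ time.*

*Proof.* Merging vertices never decreases the minimum cut value. By Lemma 8, some assignment of periods preserves it.

The number of $k_T$-admissible integers is at most the number of partitions of $k_T$, which is $2^{O(\sqrt{k_T})}$. If $k_T>\sqrt k$, then $\sqrt{k_T}<k_T/k^{1/4}$. Each template has at most two runs, so there are $2^{O(k^{3/4})}$ assignments.

All periods are $O(3^{k/3})$. Hence, each merged graph has $\tau(k)(k+|\mathcal G|)^{O(1)}$ edges. We construct it directly. The multiplicity of an edge is a product of parameters and, within a run, the number of positions in a residue class. The weights thus have $|\mathcal G|^{O(1)}$ bits.

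A maximum flow in a directed graph with $M$ edges and $b$-bit integer capacities can be computed deterministically in $M^{1+o(1)}b^{O(1)}$ time, by [18] and capacity scaling. This gives the stated bound. ∎

## 6 Conclusion

Sibling edges make maximum single-$s$-$t$ flow PSPACE-complete, even in one loop with shift one. For shift templates of width $k$, the period of a minimum cut can be kept at most $3^{k/3}$, and a ternary counter attains this bound. The same quantity governs the runtime of our algorithm, and a smaller base would beat exhaustive search for quantified circuits.

Our hard inputs have weights with polynomially many bits. They leave open the case of weights $0$ and $1$, which [1] uses to model data movement. It also remains open whether the factor $3^{o(k)}$ in the runtime can be made polynomial.
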